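# Hardness of Beating Stable Lotteries in Ensemble Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The *loss* of a lottery over committees of $k$ out of $m$ candidates is the largest probability that a fixed rival outranks the whole drawn committee on a random task. Stable lotteries guarantee loss $1/(k+1)$ on every ranking profile, but the best lottery can be far better. We ask how much of this advantage an efficient algorithm can recover.

For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish profiles that admit loss $k^{-2+\varepsilon}$ from profiles on which every lottery has loss at least $(1-\varepsilon)/(k+1)$. We then determine how well the optimal loss can be approximated. With $s$ spare seats and $m^{O(t)}$ times polynomial time, we obtain ratio $2+13k/(s+t+1)$. Unless FPT = W[1], no polynomial-time algorithm has ratio $o(k/(s+1))$ for $s=o(k)$. Without spare seats, the optimal order $k$ is already attained by a single committee. If 3-SAT with $h$ clauses requires time $2^{h^{1-o(1)}}$, then ratio $O(k^\alpha)$, running-time exponent $O(k^\beta)$, and $O(k^\sigma)$ spare seats are compatible exactly when $\alpha+\max\{\beta,\sigma\}\ge1$.

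## 1 Introduction

Suppose a service can run $k$ models on each request, and each of $k+1$ specialists gives the best answer on an equal share of requests. Any fixed ensemble omits a specialist, which then beats it on a $1/(k+1)$ fraction of requests. If the service omits a random specialist each time, none of them beats it with probability above $1/(k+1)^2$. Randomization has reduced the loss by a factor of $k+1$.

Neoh et al. (2026) study such lotteries over ensembles, or *committees*. They maximize the *winning value*, which is one minus the loss, and approximate the best lottery within a factor $1-1/e$, up to additive error. For a single committee, they give a polynomial-time approximation scheme and show that an efficient one would contradict Gap-ETH.

Social choice supplies a strong baseline for this problem. Every profile has a *stable lottery* with loss at most $1/(k+1)$, and this guarantee can be approached in polynomial time (Cheng et al., 2019). For $k\ge2$, this already improves on $1-1/e$. However, the guarantee is the same on every profile, so it misses the gain in our example. We therefore ask:

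> *When a much better lottery exists, can an efficient algorithm beat the stable-lottery guarantee, and how close can it come to the optimum?*

### 1.1 Our Contributions

**The baseline is hard to beat.** Improving the bound $1/(k+1)$ by any constant factor is NP-hard, even when some lottery has loss $k^{-2+\varepsilon}$ (Theorem 3.1). It is W[1]-hard, with parameter $k$, as soon as the promised loss exceeds $1/k^2$ by an unbounded computable factor. This threshold is sharp: a promise of $O(1/k^2)$ permits any constant-factor improvement in polynomial time, for large $k$.

**Time and seats buy accuracy at the same rate.** With $s$ spare seats and a search of size $m^{O(t)}$, we approximate the best size-$k$ lottery's loss within $2+13k/(s+t+1)$ (Theorem 4.1). For polynomial time, the ratio $O(1+k/(s+1))$ has the optimal order unless FPT = W[1]. If 3-SAT requires nearly exponential time, the full trade-off is optimal in its powers of $k$ (Theorem 4.2).

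**Winning values.** Unless P = NP, the factor $1-1/e$ cannot be raised to $1-(1-\varepsilon)/(k+1)$ in polynomial time, although stable lotteries give $1-(1+\varepsilon)/(k+1)$. We also exclude efficient approximation schemes, for both lotteries and single committees, assuming only FPT ≠ W[1] (Theorem 5.1).

### 1.2 Related Work

The winning value of a committee is due to Elkind et al. (2011). Cheng et al. (2019) introduced stable lotteries; see Cai et al. (2026) for the form with constant $1/(k+1)$. Single committees with loss $O(1/k)$ always exist (Jiang et al., 2020; Charikar et al., 2025; Song et al., 2025). These are worst-case bounds. The closest work that competes with the optimum of a given profile is Neoh et al. (2026), whose computational lower bound concerns single committees only.

For maximum coverage, $1-1/e$ is optimal (Feige, 1998). The number of uncovered elements has no finite approximation ratio, because a zero optimum is hard to recognize (see Kar et al., 2026). Neither argument settles our problem. In particular, zero loss is easy to recognize: it is attainable exactly when at most $k$ candidates are ever ranked first. Theorem 3.1 is closer in form to approximation resistance (Håstad, 2001), although its proof needs no PCP theorem.

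We borrow several standard tools: consistency cycles (see Karthik et al., 2024), partition gadgets (Lund & Yannakakis, 1994; Feige, 1998), approximately min-wise independent orders (Indyk, 2001), and filtering of fractional solutions (Lin & Vitter, 1992). The new ingredients are a profile in which freeing even one seat cheaply is hard, and a matching dichotomy for the algorithm.

ETH, and hence Gap-ETH, has recently been reported to be false (see MIT Hardness Group et al., 2026). We assume neither.

## 2 Model and Objectives

A *profile* lists $n$ strict rankings of a set $C$ of $m$ candidates, and a task is a uniformly random ranking $\pi$ from the list. The size $k$, with $1\le k<m$, is part of the input, and $N=mn$. Write $x\succ_\pi S$ if $x$ ranks strictly above every member of $S$. Let $P_\pi(x)$ be the set of candidates ranked at least as high as $x$.

**Loss.** For a committee $S$, a rival $x\in C$, and a lottery $p$ over committees, let
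$$L(S,x)=\Pr_\pi[x\succ_\pi S],\qquad L(p)=\max_{x\in C}\mathbb E_{S\sim p}L(S,x).$$
The winning value of Neoh et al. is $\theta(p)=1-L(p)$. Let $\ell_k$ be the least loss of a lottery over size-$k$ committees. Adding members never increases loss, so we pad committees freely.

**Approximation.** A *$\rho$-approximation with $s$ spare seats* returns an explicit lottery over committees of size at most $k+s$ with loss at most $\rho\ell_k$. A linear program finds the best lottery over any given list of committees. Thus $\ell_k$ is computable in time $m^{O(k)}\mathrm{poly}(N)$.

**Assumptions.** Besides P ≠ NP and FPT ≠ W[1], we use *weak ETH*: for no $\delta>0$ can 3-SAT with $h$ clauses be decided in time $2^{O(h^{1-\delta})}$. MIT Hardness Group et al. (2026) discuss hypotheses of this form as replacements for ETH.

Two facts set the scale, and Appendix A proves both. The first is essentially due to Cheng et al. (2019).

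**Lemma 2.1.** *For fixed $\varepsilon\in(0,1]$ and any integer $0\le r\le m$, a lottery over committees of size at most $r$ with loss at most $(1+\varepsilon)/(r+1)$ can be found in deterministic polynomial time.*

The second shows that our opening example is extremal.

**Proposition 2.2.** *Every profile has a single size-$k$ committee with loss at most $(k+1)\ell_k$.*

## 3 The Baseline Is Hard to Beat

In the following theorem, $k$ is large enough that the two cases are disjoint.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. Distinguishing*
$$\ell_k\le\frac{\psi(k)}{k^2}\qquad\text{from}\qquad\ell_k\ge\frac{1-\varepsilon}{k+1}$$
*is (i) NP-hard for $\psi(k)=k^\varepsilon$, and (ii) W[1]-hard with parameter $k$ for every unbounded computable $\psi(k)=o(k)$.*

### 3.1 Why freeing one seat matters

Start with the $k+1$ specialists. On every task, place a large pool of *decoys* directly below the specialist, in random order. A committee with $j$ decoys omits $j+1$ specialists, which exposes a $(j+1)/(k+1)$ fraction of tasks. On an exposed task, a random decoy wins with probability about $1/(j+1)$. The loss is therefore about $1/(k+1)$ for every $j$, and lotteries no longer help.

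Now divide the specialists into blocks of size $\kappa+1$. Give each block its own *substitutes*, ranked between its specialists and the decoys, each on a $1/\kappa$ fraction of the block's tasks. If some $\kappa$ substitutes cover all these tasks, they can replace the block. This frees one seat and exposes no task. Replacing a random block then gives loss $O(\kappa/k^2)$. If no near-cover exists, substitutes do essentially nothing to improve the calculation above.

### 3.2 A general reduction

A *constraint system* $\Phi$ has $h$ constraints. Each names three distinct variables and gives a nonempty list of allowed triples of values. Constraints on fewer variables are padded with fresh ones. Satisfiability is NP-hard. It is also W[1]-hard with parameter $h$, since finding a clique of size $r$ is expressed by $\binom r2$ constraints.

Call $\Phi$ *$g$-far* if it remains unsatisfiable after deleting any set of fewer than $g$ variables and all constraints containing them. Thus 1-far means unsatisfiable.

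**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$ and let $K=192\lceil2/\varepsilon\rceil$. Suppose we are given $\Phi$ and integers $1\le g\le h$, $s\ge0$, and $k\ge T$, where $T=Kh\lceil(s+1)/g\rceil$. Let $M=k+s+1$. In time polynomial in $|\Phi|$ and $k$, we can construct a profile such that:*

1. *if $\Phi$ is satisfiable, then $\ell_k\le T/M^2$;*
2. *if $\Phi$ is $g$-far, then $\ell_{k+s}\ge(1-\varepsilon)/M$.*

Appendix B proves both theorems.

## 4 Trading Time and Seats for Accuracy

### 4.1 A matching algorithm

The reduction suggests two possibilities. Either many seats can be freed cheaply, or the optimal lottery usually stays close to one fixed set of candidates. Our algorithm tries both. It takes integers $0\le t<k$ and $s\ge0$.

1. Solve the linear program that minimizes $\max_x\mathbb E_\pi\max\{0,1-z(P_\pi(x))\}$ over $z\in[0,1]^C$ with $z(C)=k$. Here $z(A)=\sum_{c\in A}z_c$.
2. Define the *pivot* $\tau(\pi)$ as the highest-ranked $c$ with $z(P_\pi(c))\ge1/2$. Let $H$ consist of the $k-t$ candidates with the largest weights $w_c=\Pr_\pi[\tau(\pi)=c]$.
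3. Apply Lemma 2.1, with $r=s+t$ and $\varepsilon=1/12$, to the rankings whose pivot is outside $H$. Add $H$ to every committee in the resulting lottery. If there are no such rankings, use $H$ itself.
4. Compute the best lottery over size-$k$ committees that omit at most $t$ members of $H$.
5. Return the better of the two lotteries.

If $k+s\ge m$, we simply return $C$.

**Theorem 4.1.** *The algorithm runs in time $m^{O(t)}\mathrm{poly}(N)$, uses at most $s$ spare seats, and has loss at most*
$$\Big(2+\frac{13k}{s+t+1}\Big)\ell_k.$$
*For $s=t=0$, it returns a single committee with loss at most $(4k+2)\ell_k$.*

Suppose $\ell_k\le A/k^2$ for a constant $A$. For any fixed $\delta>0$ and large $k$, taking $s=0$ and $t=\lceil13A/\delta\rceil$ gives loss at most $\delta/k+2A/k^2$ in polynomial time. So $\psi$ must be unbounded in Theorem 3.1(ii), unless FPT = W[1].

### 4.2 Limits of the trade-off

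**Theorem 4.2.**

*(i) Let $s(k)\ge0$ and $\rho(k)\ge1$ be computable integer functions with $(s(k)+1)\rho(k)=o(k)$. Unless FPT = W[1], no $\rho(k)$-approximation with $s(k)$ spare seats runs in time $f(k)\mathrm{poly}(N)$, for any computable $f$.*

*(ii) Assume weak ETH, and fix $\alpha,\beta,\sigma\in[0,1]$. An $O(k^\alpha)$-approximation with $O(k^\sigma)$ spare seats and running time $N^{O(k^\beta)}$ exists if and only if $\alpha+\max\{\beta,\sigma\}\ge1$.*

Appendix C proves both theorems. They limit what randomization offers an efficient algorithm. A lottery can be $k+1$ times better than every committee. Yet, unless FPT = W[1], no polynomial-time algorithm for size-$k$ lotteries has a worst-case ratio of smaller order than that of the single committee in Theorem 4.1.

## 5 Consequences for the Winning Value

We now return to the multiplicative guarantees for $\theta$ studied by Neoh et al. The algorithms below follow directly from Lemma 2.1; our contribution is the lower bounds.

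**Theorem 5.1.**

*(i) Fix $\varepsilon\in(0,1)$. The best lottery's winning value can be approximated within $1-(1+\varepsilon)/(k+1)$ in polynomial time. Approximating it within $1-(1-\varepsilon)/(k+1)$ is NP-hard.*

*(ii) The best lottery's winning value can be approximated within $1-\gamma$ in time $m^{O(1/\gamma)}\mathrm{poly}(N)$. For both lotteries and single committees, time $f(1/\gamma)\mathrm{poly}(N)$ with computable $f$ is impossible unless FPT = W[1]. For both, weak ETH excludes time $N^{O(\gamma^{-\beta})}$ for every $\beta<1$.*

The proof is in Appendix D. Our reduction for (ii) has $1/\gamma$ linear in the committee size, whereas that of Neoh et al. has it quadratic. Under weak ETH, their exponent $O(1/\gamma)$ therefore has the optimal power of $\gamma$.

**Remark 5.2.** Our lower bounds extend to algorithms that only *draw* a committee, under the randomized versions of the assumptions. In each negative instance, every committee meets the lower bound on average over the decoys. In each positive instance, the algorithm's loss is smaller by a constant factor. By Markov's inequality, one draw then certifies satisfiability with constant probability. An explicit profile also lets us simulate task draws and comparisons, so the bounds apply to the running time of algorithms with pairwise feedback.

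## 6 Conclusion

A lottery can reduce an ensemble's loss from order $1/k$ to order $1/k^2$, but recovering even a constant factor is NP-hard when nearly all of this gain is available. Search and spare seats recover it gradually, at a rate that is optimal under the assumptions of Theorem 4.2.

Our lower bounds concern computation, not the number of comparisons. They determine the running-time exponent only up to a factor $k^{o(1)}$. It remains open whether ratio $\rho$ can be achieved with exponent $o(k/\rho)$ and no spare seats.

## A Baselines: Proofs

*Proof of Lemma 2.1.* Fix a distribution $\lambda$ on $C$, and draw a rival and $r$ members independently from it. By symmetry, the rival is strictly first with probability at most $1/(r+1)$. Once the first $i$ members are fixed and form a set $A$, this probability is
$$\sum_x\lambda_x\,\mathbb E_\pi\Big[\mathbf 1\{x\succ_\pi A\}\big(1-\lambda(P_\pi(x))\big)^{r-i}\Big].$$
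The method of conditional expectations therefore finds $S$ with $|S|\le r$ and $\sum_x\lambda_xL(S,x)\le1/(r+1)$.

We now use multiplicative weights. Let $\eta=1/\lceil3/\varepsilon\rceil$ and $J=\lceil(r+1)\eta^{-2}\ln m\rceil$, and start with unit weights. In round $i\le J$, find $S_i$ for the normalized weights, and multiply the weight of each $x$ by $1+\eta L(S_i,x)$.

The final total weight is at most $me^{\eta J/(r+1)}$, while the weight of $x$ is at least $(1+\eta)^{\sum_iL(S_i,x)}$. Since $\ln(1+\eta)\ge\eta/(1+\eta)$,
$$\frac1J\sum_iL(S_i,x)\le(1+\eta)\Big(\frac{\ln m}{\eta J}+\frac1{r+1}\Big)\le\frac{(1+\eta)^2}{r+1}\le\frac{1+\varepsilon}{r+1}.$$
Return the uniform lottery over the $S_i$. All weights are rationals of polynomial length. □

*Proof of Proposition 2.2.* Let $p^*$ be optimal, with marginals $z_y=\Pr_{S\sim p^*}[y\in S]$. The marginals sum to $k$, so some $S$ in the support satisfies $\sum_yz_yL(S,y)\le k\ell_k$.

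If $x$ beats $S$ but does not beat $S'$, then a member of $S'$ beats $S$. Hence
$$L(S,x)\le L(S',x)+\sum_{y\in S'}L(S,y).$$
Averaging over $S'\sim p^*$ gives $L(S,x)\le\ell_k+k\ell_k$. □

## B Hardness: Proofs

We first construct the substitutes and the decoys, and then combine them.

### B.1 A covering problem with equal set sizes

**Lemma B.1.** *Given $\Phi$ and an integer $\nu\ge1$, let $\kappa=2\nu h$. In time polynomial in $|\Phi|$ and $\nu$, we can construct an indexed family $\mathcal F$ of subsets of a uniform probability space $\Omega$ such that:*

1. *every set has measure $1/\kappa$;*
2. *if $\Phi$ is satisfiable, some $\kappa$ sets cover $\Omega$;*
3. *if $\Phi$ is $g$-far, any $\kappa$ sets leave measure at least $\nu g/(12\kappa)$ uncovered.*

*Proof.* **Construction.** Create two vertices for each constraint. For each variable, join the vertices containing it in a directed cycle, and mark the edges of this cycle with the variable. Take $\nu$ disjoint copies of this multigraph. The result has $\kappa$ vertices, $3\kappa$ edges, no loops, and six edges at every vertex.

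Encode the possible values as distinct nonzero vectors in $\mathbb F_2^r$, with $r$ as small as possible. Let $\Omega$ consist of the pairs $(e,y)$, where $e$ is an edge and $y\in\mathbb F_2^r$. For uniform $y$, the inner products with two distinct values are independent uniform bits.

A *label* of a vertex $v$ is an allowed triple $a$ of its constraint. For an edge $e$ at $v$, let $a_e$ be the value that $a$ gives to the variable marking $e$. The set $F_{v,a}$ contains $(e,y)$ if either

- $v$ is the tail of $e$ and $\langle y,a_e\rangle=0$, or
- $v$ is the head of $e$ and $\langle y,a_e\rangle=1$.

It contains half the points of six edges, so it has measure $1/\kappa$. A satisfying assignment gives labels whose sets split every edge into complementary halves. This proves the first two claims.

**Far instances.** Call an edge *violated* if the labels of its endpoints disagree on its variable. Every labeling violates at least $g$ edges in each copy. Otherwise, delete the fewer than $g$ variables marking that copy's violated edges. Each remaining variable has one value around its cycle, and these values satisfy all remaining constraints.

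Choose any $\kappa$ sets, and suppose that $j$ vertices have no chosen set. At every other vertex, designate one chosen set as *primary*. This leaves $j$ chosen sets that are not primary.

Extend the primary labels to a labeling. At least $\nu g-6j$ of its violated edges have primary sets at both ends. On each such edge, these two sets overlap in measure $1/(12\kappa)$. No point lies in more than two primary sets, so their union has measure at most
$$1-\frac j\kappa-\frac{\nu g-6j}{12\kappa}=1-\frac{\nu g}{12\kappa}-\frac j{2\kappa}.$$
Each other chosen set shares at least half its points with the primary set at its vertex. Together, these $j$ sets add measure at most $j/(2\kappa)$. □

### B.2 Ordering the decoys

The following version of Indyk's (2001) construction keeps the profile polynomial in size.

**Lemma B.2.** *Fix $\delta\in(0,1)$. In time polynomial in $M$, we can construct a set $D$ with $|D|\ge M$ and a list of orders of $D$ with the following property. For every $A\subseteq D$ of size $j<M$, a uniform $x\in D$ strictly precedes all of $A$ in an independent uniform order from the list with probability at least $(1-\delta)/(j+1)$.*

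*Proof.* Choose $\Lambda$ with $e^{-\Lambda}\le\delta/4$, and an even $r\ge2$ with $\Lambda^{r+1}/r!\le\delta/4$. Let $Q$ be the least prime that is at least $\max\{4M/\delta,r+1\}$, and let $D=\mathbb F_Q=\{0,\dots,Q-1\}$. For each polynomial $f$ of degree at most $r$, order $D$ by increasing value of $f$, breaking ties arbitrarily. There are $Q^{r+1}$ such orders, and the values of a uniform $f$ are $(r+1)$-wise independent.

Fix $x\notin A$, condition on $f(x)=i-1$, and put $y=i/Q$. The events $f(a)\le f(x)$ for $a\in A$ are $r$-wise independent, each with probability $y$. By the Bonferroni inequalities, none occurs with probability at least
$$\sum_{b=0}^{r-1}(-1)^b\binom jby^b\ \ge\ (1-y)^j-\binom jry^r.$$
Let $Y=\min\{1,\Lambda/(j+1)\}$. For $y\le Y$, the subtracted term is at most $\Lambda^r/r!$. Sum over $1\le i\le QY$, using that $(1-y)^j$ is nonincreasing and at most one. Then $x$ precedes $A$ with probability at least
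$$\int_0^Y(1-y)^j\,dy-\frac1Q-\frac{Y\Lambda^r}{r!}\ \ge\ \frac{1-e^{-\Lambda}-\Lambda^{r+1}/r!}{j+1}-\frac1Q\ \ge\ \frac{1-3\delta/4}{j+1}.$$
Finally, a uniform $x$ lies outside $A$ with probability at least $1-\delta/4$. □

### B.3 Proof of Theorem 3.2

**Construction.** Apply Lemma B.1 with $\nu=12\lceil2/\varepsilon\rceil\lceil(s+1)/g\rceil$, and write $R=\nu g/12$. Then
$$T=8\kappa,\qquad R\ge\frac{2(s+1)}\varepsilon,\qquad s+1\le\kappa\le k.$$
Apply Lemma B.2 with $\delta=\varepsilon/2$ to obtain the decoys $D$.

Create $M$ specialists. Let $q=\kappa+s+1$, so that $q\le\min\{2\kappa,M\}$. Form $B=\lfloor M/q\rfloor\ge M/(2q)$ disjoint blocks of $q$ specialists; any remaining specialists belong to no block. For each block $i$ and each $F\in\mathcal F$, create a substitute $(i,F)$.

The profile has one ranking for every specialist $c$, point $\omega\in\Omega$, and listed order of $D$. If $c$ belongs to block $i$, this ranking is
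$$c\ \succ\ \{(i,F):\omega\in F\}\ \succ\ D\ \succ\ \text{all other candidates}.$$
The decoys follow the listed order, and the order within the other tiers is arbitrary. If $c$ belongs to no block, the second tier is empty. The construction takes polynomial time.

**Satisfiable instances.** Fix a cover of $\Omega$ by $\kappa$ sets. Let $S_i$ contain every specialist outside block $i$ and the $\kappa$ substitutes of block $i$ given by the cover. Its size is $M-q+\kappa=k$. Draw $i$ uniformly.

A rival can beat $S_i$ only on a task of block $i$, and only from the first two tiers. Thus decoys never win, and each specialist wins with probability at most $1/(BM)$. A substitute $(i,F)$ wins only if $S_i$ is drawn, the task belongs to block $i$, and $\omega\in F$. Since $q\ge\kappa$, every rival wins with probability at most
$$\frac1B\cdot\frac qM\cdot\frac1\kappa\le\frac{2q^2}{\kappa M^2}\le\frac{8\kappa}{M^2}=\frac T{M^2}.$$

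**Far instances.** Let $S$ be any committee of size $k+s=M-1$, and suppose it contains $j$ decoys. In block $i$, suppose it omits $d_i$ specialists and contains $a_i$ substitutes. Let $d_0$ count the omitted specialists outside all blocks. Counting seats gives
$$j+1=d_0+\sum_{i=1}^B(d_i-a_i).\tag{1}$$
Let $\mu_i$ be the measure left uncovered by the selected substitutes of block $i$. We claim that
$$d_i\mu_i\ge(1-\varepsilon/2)(d_i-a_i).\tag{2}$$
This is immediate if $a_i\ge d_i$, so assume $a_i<d_i$. The equal set sizes give $\mu_i\ge1-a_i/\kappa$. If $d_i\le\kappa$, it follows that $d_i\mu_i\ge d_i-a_i$.

If $d_i>\kappa$, put $y=\kappa\mu_i$. Since $y\ge\kappa-a_i$ and $d_i\le q$, we have $d_i-a_i\le y+s+1$. Moreover, $a_i\le\kappa+s$. Any $\kappa$ sets leave measure at least $R/\kappa$ uncovered, and $s$ further sets cover at most $s/\kappa$. Hence $y\ge R-s>0$, and
$$\frac{d_i\mu_i}{d_i-a_i}\ge\frac y{y+s+1}\ge\frac{R-s}{R+1}\ge1-\frac\varepsilon2.$$
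This proves (2).

Call a task *exposed* if $S$ contains no candidate from its first two tiers. By (1) and (2), exposure has probability
$$\frac1M\Big(d_0+\sum_{i=1}^Bd_i\mu_i\Big)\ge\Big(1-\frac\varepsilon2\Big)\frac{j+1}M.$$
Exposure is independent of the order of the decoys. On an exposed task, a decoy beats $S$ whenever it strictly precedes $S\cap D$. Lemma B.2 gives
$$\frac1{|D|}\sum_{x\in D}L(S,x)\ge\frac{(1-\varepsilon/2)^2}M\ge\frac{1-\varepsilon}M.$$
This holds for every $S$, so against every lottery some decoy wins at least this often. □

### B.4 Proof of Theorem 3.1

Apply Theorem 3.2 with $g=1$ and $s=0$, so that $T=Kh$. By repeating constraints, we may assume that $h$, and hence $k$, exceeds any required constant.

For (i), take $k=(Kh)^{\lceil1/\varepsilon\rceil}$. Then $T\le k^\varepsilon$, and the reduction runs in polynomial time.

For (ii), take the least $k\ge Kh$ with $\psi(k)\ge Kh$. This is a computable function of $h$, so we obtain a parameterized reduction. □

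## C The Trade-off: Proofs

### C.1 Proof of Theorem 4.1

Write $\ell=\ell_k$, and fix an optimal lottery $p^*$. We first show that its committees contain most pivots, and then analyze steps 3 and 4.

**Pivots.** The marginals of $p^*$ are feasible in step 1. By a union bound, $\Pr_{S\sim p^*}[x\succ_\pi S]$ is at least one minus their sum over $P_\pi(x)$. So the optimum of the linear program is at most $\ell$.

If $x$ ranks strictly above the pivot, then $z(P_\pi(x))<1/2$. Therefore
$$\Pr_\pi[x\succ_\pi\tau(\pi)]\le2\ell\qquad\text{for every }x.\tag{3}$$
If the pivot beats $S$, the candidates that beat $S$ have total $z$-weight at least $1/2$. Therefore
$$\mathbb E_{S\sim p^*}\Pr_\pi[\tau(\pi)\succ_\pi S]\le2\sum_xz_x\,\mathbb E_{S\sim p^*}L(S,x)\le2k\ell.$$
When $\tau(\pi)\notin S$, either the pivot beats $S$ or one of the $k$ members of $S$ beats the pivot. Combining the last bound with (3) gives
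$$\mathbb E_{S\sim p^*}\,w(C\setminus S)\le W,\qquad\text{where }W=4k\ell.\tag{4}$$

**Two cases.** Let $u=w(C\setminus H)$ and $b=\min_{c\in H}w_c$. If a size-$k$ committee $S$ omits $d$ members of $H$, it contains $t+d$ candidates outside $H$. Weights inside $H$ are at least $b$, and weights outside are at most $b$. Thus
$$w(C\setminus S)\ge db,\qquad w(C\setminus S)\ge u+db-(t+d)b=u-tb.\tag{5}$$

Suppose first that $b>2W/(t+1)$. By (4) and (5), $\mathbb E\,d\le W/b<(t+1)/2$. Markov's inequality gives $d\le t$ with probability at least $1/2$. Conditioning $p^*$ on this event at most doubles its loss, so step 4 has loss at most $2\ell$.

Otherwise, (4) and (5) give $u\le W+tb\le3W$. Consider any rival against the lottery of step 3. On a ranking whose pivot lies in $H$, the rival must beat the pivot to win. By (3), these rankings contribute at most $2\ell$. The other rankings have total probability $u$, so by Lemma 2.1 they contribute at most
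$$\frac{13}{12}\cdot\frac u{s+t+1}\le\frac{13k\ell}{s+t+1}.$$
This proves the ratio. When $s=t=0$, both steps return $H$. In that case $u\le W$, so its loss is at most $2\ell+W=(4k+2)\ell$.

**Running time.** A committee in step 4 is specified by at most $t$ omitted members of $H$ and at most $2t$ outside candidates. There are $m^{O(t)}$ such committees. All other steps take polynomial time. □

### C.2 Proof of Theorem 4.2

Use Theorem 3.2 with $\varepsilon=1/2$. Suppose that $\rho\ge1$ and
$$\rho T\le k/4.\tag{6}$$
Then $k\ge T$, as the reduction requires. If $\Phi$ is satisfiable, a $\rho$-approximation with $s$ spare seats has loss at most $1/(4M)$. If $\Phi$ is $g$-far, its loss is at least $1/(2M)$. Evaluating the returned lottery distinguishes the two cases.

**(i)** Take $g=1$, so that $T=Kh(s(k)+1)$. Since $(s(k)+1)\rho(k)=o(k)$, some $k$ satisfies (6), and the least such $k$ is computable from $h$. The assumed algorithm would therefore decide satisfiability in fixed-parameter time.

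**(ii)** If $\alpha+\max\{\beta,\sigma\}\ge1$, apply Theorem 4.1 with $t=\lceil k^\beta\rceil-1$ and $s=\lceil k^\sigma\rceil-1$.

For the converse, we use the quasi-linear PCP theorem with degree reduction (Dinur, 2007). For constants $\eta\in(0,1)$ and $\Delta$, it maps a 3-CNF formula with $h_0$ clauses, in polynomial time, to a system of $h\le h_0(\log h_0)^{O(1)}$ binary constraints over a constant alphabet. Every variable occurs in at most $\Delta$ constraints. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment violates at least $\eta h$ constraints.

In the latter case, the system is $g$-far for $g=\lceil\eta h/\Delta\rceil$, because deleting fewer than $g$ variables removes fewer than $\eta h$ constraints.

Choose a rational $\zeta$ with $\max\{\beta,\sigma\}<\zeta<1-\alpha$. Set $k=\lceil h^{1/\zeta}\rceil$ and $s=g-1$, so that $T=Kh$. For large $h$, the algorithm uses $O(k^\sigma)=o(h)$ spare seats, which is at most $s$. Also $\rho T=O(k^{\alpha+\zeta})=o(k)$, so (6) holds. Systems with bounded $h$ are solved directly.

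The profile has size polynomial in $h$. Apart from polynomial preprocessing, we thus decide the formula in time $2^{O(h^{\beta/\zeta}\log h)}$. Since $\beta/\zeta<1$, this contradicts weak ETH. □

## D Winning Values: Proof of Theorem 5.1

**(i)** Lemma 2.1 gives the algorithm. For hardness, apply Theorem 3.1(i) with $\varepsilon/2$. On a positive instance, $\ell_k\le k^{-3/2}$. An approximation within $1-(1-\varepsilon)/(k+1)$ then has loss at most
$$\frac{1-\varepsilon}{k+1}+k^{-3/2}\le\frac{1-3\varepsilon/4}{k+1}$$
for all $k$ above a constant. On a negative instance, its loss is at least $(1-\varepsilon/2)/(k+1)$. Instances with bounded $k$ are solved exactly.

**(ii)** If $k+1\ge2/\gamma$, apply Lemma 2.1 with $r=k$ and $\varepsilon=1$. Otherwise, solve the linear program over all size-$k$ committees.

For the lower bounds, we remove the specialists from our construction. Apply Lemma B.1 with $\nu=96$, and set $k=\kappa=192h$. Apply Lemma B.2 with $M=k+1$ and $\delta=1/8$. The candidates are the sets and the decoys.

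A task consists of a point $\omega$, a listed order of $D$, and a direction, all uniform and independent. It ranks the sets containing $\omega$ first, in a fixed order or its reverse according to the direction. The decoys follow, and the other sets come last.

If $\Phi$ is satisfiable, select a cover. No decoy beats it. An omitted set $F$ can win only when $\omega\in F$, and then in at most one direction. This single committee has loss at most $1/(2k)$.

If $\Phi$ is unsatisfiable, a committee with $j$ decoys has $k-j$ sets. They leave uncovered a measure of at least $\max\{j,8\}/k\ge\frac89(j+1)/k$. By Lemma B.2, its average loss against the decoys is at least $\frac89\cdot\frac78\cdot\frac1k=\frac7{9k}$. The same bound follows for every lottery.

Take $\gamma=1/(8k)$. In the satisfiable case, a $(1-\gamma)$-approximation for either problem has loss at most $1/(2k)+\gamma=5/(8k)$. Since $5/8<7/9$, it decides satisfiability.

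Here $1/\gamma=\Theta(h)$. Time $f(1/\gamma)\mathrm{poly}(N)$ would therefore imply FPT = W[1]. Time $N^{O(\gamma^{-\beta})}$ would decide 3-SAT with $h$ clauses in time $2^{O(h^\beta\log h)}$, which contradicts weak ETH for $\beta<1$. □
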